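# Exact rates of convergence in the scaling analysis of multiple-try MCMC methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bédard, Douc and Moulines (2012) proved that, for product targets in dimension $T+1$, one coordinate of the multiple correlated-try Metropolis algorithm converges weakly to a Langevin diffusion. We determine the exact order of the error. For a block of $q$ coordinates, $1\le q\le T+1$, the Wasserstein distance between the laws of the paths is of order $\sqrt{(q+\ln T)/T}$ in the Skorokhod metric and $\sqrt{(q+\ln T)\ln T/T}$ in the uniform metric.

The product structure is not needed. The same orders hold, for the whole chain and on average over blocks, when the Hessian of the log-density and the Poincaré constant are bounded. The rates appear to be new even for the random walk Metropolis algorithm.

*MSC:* 60F17; 60J22; 65C40

*Keywords:* Multiple-try Metropolis; Diffusion limit; Strong approximation; Relative entropy; Correlated proposals

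---

A multiple-try Metropolis (MTM) algorithm draws $K$ candidates around its current state, selects one of them, and submits it to an acceptance test. The method was brought to statistics in [14]. It was extended to dependent candidates in [6], which gives the *multiple correlated-try Metropolis* (MCTM) algorithm.

Such algorithms are usually compared through their diffusion limits, following the analysis of the random walk Metropolis algorithm in [18]. For the MCTM algorithm, the limit was found by Bédard, Douc and Moulines [3, Theorem 2]. They take a target $\prod_{t=0}^Tf(x_t)$ with $[\ln f]''$ bounded and Lipschitz. They show that the first coordinate of the stationary chain, accelerated by a factor $T$, converges weakly to a Langevin diffusion with an explicit speed. Their theorem gives no bound on the error.

Later work on multiple-try methods has produced scaling limits for locally balanced weights on Gaussian targets [9], limiting acceptance rates for stereographic proposals [21], and spectral gap bounds [5,17]. For $K=1$, the diffusion limit has been extended to changes of measure from Gaussian laws [15], to the transient phase [12], to less smooth product densities [7], and to dependent targets under conditions on the second and third derivatives [22]. A comparison of the chain with the diffusion through Poincaré inequalities is given in [1]. To our knowledge, the order of the distance between the path of the chain and that of the diffusion was not known for any $K$.

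In this paper, we find this order. Theorem 1 couples the entire chain with the Langevin diffusion in $\mathbb R^{T+1}$, for any target whose log-density has a bounded Hessian. The error is controlled by the fluctuations of $|\nabla\ln\pi|^2$, a quantity whose role in optimal scaling was emphasized in [22]. Theorem 2 shows that no coupling does better when these fluctuations have their usual size. In the setting of [3], the error for one coordinate is exactly of order $\sqrt{\ln T/T}$ in the Skorokhod metric and $\ln T/\sqrt T$ in the uniform metric (Corollary 3). Dependent targets are treated in Corollary 4.

The main difficulty is that the increments and the acceptance decisions depend on each other throughout the run. We resample the component of each increment along the gradient. Over $O(T)$ iterations, the decisions and the modified increments then have *bounded* relative entropy with respect to a product measure. This allows us to condition on all the decisions at once (Proposition 8).

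Several tools are borrowed. The gradient direction is also singled out in the couplings of [16], and the passage from the noise to the path through an integral equation follows [15]. Sharing a bounded entropy among many coordinates is classical for mean field models [4]. We also use Talagrand's inequality [19], and a Gaussian version of the dyadic scheme of Komlós, Major and Tusnády [13] written in the unbalanced Haar basis [10]. The uniform lower bound adapts the argument of Bártfai [2] and Erdős and Rényi [8].

Section 1 defines the algorithm. Section 2 states the general results, and Section 3 specializes them. Section 4 discusses their scope. The proofs of the theorems are in the Appendix.

## 1. Multiple-try algorithms

### 1.1. The multiple correlated-try algorithm

Let $T\ge2$ and $d=T+1$, and let $\pi$ be a positive probability density on $\mathbb R^d$. Fix $K\geq1$ and a positive semidefinite $K\times K$ matrix $\Sigma$ with $\sigma_j^2\triangleq\Sigma^{j,j}>0$. Put

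$$\mu^{j,i}=\Sigma^{i,j}/\sigma_j^2,\qquad \Delta^j=\big(\Sigma^{i,k}-\sigma_j^2\mu^{j,i}\mu^{j,k}\big)_{i,k=1}^K .$$

A candidate $y$ proposed from $x$ receives the weight $\omega(\ln\pi(y)-\ln\pi(x))$, where $\omega:\mathbb R\to(0,\infty)$. The algorithm analyzed in [3] corresponds to $\omega=\exp$.

**Algorithm 1** (*MCTM*). Given $X[n]=x$:

(a) Draw $U^1,\dots,U^K\in\mathbb R^d$, the vectors $(U^i_t)_{i=1}^K$, $0\le t\le T$, being independent with law $\mathcal N(0,\Sigma)$.

(b) Set $U^{j,i}=(1-\mu^{j,i})U^j+H^{j,i}$, where the vectors $(H^{j,i}_t)_{i=1}^K\sim\mathcal N(0,\Delta^j)$ are independent of each other and of step (a). In particular $U^{j,j}=0$.

(c) For each index $a$ of the form $i$ or $(j,i)$, let $L^a=\ln\pi(x+T^{-1/2}U^a)-\ln\pi(x)$. Write $L=(L^a)_a$ and

$$A_j(L)=\frac{\omega(L^j)}{\sum_{i}\omega(L^i)}\wedge\frac{e^{L^j}\omega(-L^j)}{\sum_{i}\omega(L^{j,i}-L^j)},\quad 1\le j\le K,\qquad A_0=1-\sum_{j=1}^KA_j. \tag{1}$$

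(d) Draw $J[n+1]=j$ with probability $A_j(L)$, $0\le j\le K$, and set $X[n+1]=x+T^{-1/2}U^j$, where $U^0=0$.

Selection and acceptance are merged in (1), and $J=0$ stands for a rejection. We put $\sigma_0=0$.

The chain is $\pi$-reversible, even if $\Sigma$ is singular. Indeed, let $s_j(x,y)$ be the random probability of selecting $j$ from a pool drawn at $x$ whose $j$-th member is conditioned to equal $y$. The flow from $x$ to $y$ through the index $j$ is a symmetric Gaussian kernel times $\mathbb E[\pi(x)s_j(x,y)\wedge\pi(y)s_j(y,x)]$, the two pools being independent. This expression is symmetric in $(x,y)$.

### 1.2. The limiting speed

There are an integer $m$ and vectors $c^a\in\mathbb R^m$, depending only on $\Sigma$, such that the increments can be realized as $U^a=Gc^a$, where $G$ is a $d\times m$ matrix with independent standard normal entries. We set $c^0=0$. For $\mathcal I>0$ and $\xi\sim\mathcal N(0,\mathrm I_m)$, define

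$$\bar L^a(\xi)=\mathcal I^{1/2}\langle\xi,c^a\rangle-\tfrac12\mathcal I|c^a|^2,\qquad p_j=\mathbb E\big[A_j(\bar L(\xi))\big],\qquad \lambda=\sum_{j=1}^K\sigma_j^2p_j. \tag{2}$$

When $\omega=\exp$, these are the acceptance rates and the speed of [3, (20) and (22)].

## 2. Rates of convergence for the multiple correlated-try Metropolis algorithm

Write $b=\nabla\ln\pi$. Fix $M\ge1$ and a time horizon $S\ge1$. We use the following assumptions.

**(A1)** The function $\ln\pi$ is twice continuously differentiable, $\sup_x\|\nabla b(x)\|_{\rm op}\le M$, and the number $\mathcal I$ in (2) belongs to $[1/M,M]$.

**(A2)** Either $\omega=\exp$, or $\ln\omega$ is Lipschitz and $\Sigma$ is nonsingular.

The fit between $\mathcal I$ and the target is measured by

$$V\triangleq1+T\int\big(T^{-1}|b|^2-\mathcal I\big)^2\,\mathrm d\pi. \tag{3}$$

We compare the accelerated chain $W[s]=X[\lfloor Ts\rfloor]$ with the stationary solution in $\mathbb R^d$ of

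$$\mathrm d\bar W[s]=\lambda^{1/2}\mathrm dB[s]+\tfrac12\lambda\,b(\bar W[s])\,\mathrm ds,\qquad \bar W[0]\sim\pi. \tag{4}$$

For cadlag paths on $[0,S]$ with values in a Euclidean space, the uniform and Skorokhod metrics are

$$d_\infty(x,y)=\sup_{s\le S}|x[s]-y[s]|,\qquad d_{\rm Sk}(x,y)=\inf_\kappa\ d_\infty(\kappa,\mathrm{id})\vee d_\infty(x,y\circ\kappa),$$

where $\kappa$ ranges over the increasing homeomorphisms of $[0,S]$. For $\Lambda\subset\{0,\dots,T\}$, let $x_\Lambda=(x_t)_{t\in\Lambda}$. The average over all $\Lambda$ of cardinality $q$ is denoted by $\operatorname{Av}_q$. Throughout, $c$ and $C$ are positive constants that depend only on $(K,\Sigma,\omega,M,S)$ and may change from line to line.

**Theorem 1.** *Assume (A1) and (A2), and start Algorithm 1 from $X[0]\sim\pi$.*

*(i) There is a coupling of $W$ and $\bar W$ such that, for all $1\le q\le T+1$,*

$$\operatorname{Av}_q\mathbb E\big[d_\infty(W_\Lambda,\bar W_\Lambda)^2\big]\le C\,\frac{(q+\ln T)(V+\ln T)}{T}.$$

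*(ii) There is a coupling of $W$ and $\bar W$ such that, for all $1\le q\le T+1$,*

$$\operatorname{Av}_q\mathbb E\big[d_{\rm Sk}(W_\Lambda,\bar W_\Lambda)^2\big]\le C\,\frac{qV+\ln T}{T}.$$

*(iii) For $0\le j\le K$, $|\mathbb P(J[1]=j)-p_j|\le C\sqrt{V/T}$.*

In particular, a typical coordinate of the chain approaches the corresponding coordinate of (4) as soon as $T^{-1}|b|^2-\mathcal I$ tends to zero in $L^2(\pi)$. When $V$ is bounded, (i) and (ii) are optimal for every $q$.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $V\le M$. There is a sequence $\epsilon_T\to0$, depending only on $(K,\Sigma,\omega,M,S)$, with the following property. For every $1\le q\le T+1$ and every choice of couplings of $W_\Lambda$ and $\bar W_\Lambda$, one for each $\Lambda$,*

$$\operatorname{Av}_q\mathbb P\left(d_\infty(W_\Lambda,\bar W_\Lambda)^2\ge c\,\frac{(q+\ln T)\ln T}{T},\ \ d_{\rm Sk}(W_\Lambda,\bar W_\Lambda)^2\ge c\,\frac{q+\ln T}{T}\right)\ge1-\epsilon_T .$$

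**Proof.** Both theorems are proved in the Appendix. □

## 3. Product targets, dependent targets and the hit-and-run algorithm

For two random paths, let $\mathcal W_\infty$ be the infimum of $\mathbb E[d_\infty^2]^{1/2}$ over all couplings of their laws, and define $\mathcal W_{\rm Sk}$ in the same way. The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants for all large $T$.

**Corollary 3.** *Assume (A2). Let $\pi(x)=\prod_{t=0}^Tf(x_t)$, where $f$ is a positive, twice continuously differentiable density with $[\ln f]''$ bounded. Let $\mathcal I=\int([\ln f]')^2f$ and $X[0]\sim\pi$. Then, uniformly over $1\le q\le T+1$ and $|\Lambda|=q$,*

$$\mathcal W_\infty(W_\Lambda,\bar W_\Lambda)\asymp\sqrt{\frac{(q+\ln T)\ln T}{T}},\qquad \mathcal W_{\rm Sk}(W_\Lambda,\bar W_\Lambda)\asymp\sqrt{\frac{q+\ln T}{T}}.$$

**Proof.** By Lemma 5(i) below, $[\ln f]'$ has a finite fourth moment. Moreover $\mathcal I>0$, since $f$ is not constant. As $|b|^2$ is a sum of $T+1$ i.i.d. variables with mean $\mathcal I$ and finite variance, $V$ is bounded. By exchangeability, the laws of $W_\Lambda$ and $\bar W_\Lambda$ depend only on $q$. Theorems 1 and 2 now apply for $M$ large enough. □

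Here the coordinates of $\bar W$ are independent copies of the diffusion of [3]. The case $q=1$, $\omega=\exp$, together with Theorem 1(iii), therefore contains [3, Theorem 2].

**Corollary 4.** *Assume (A2). For each $T$, suppose that $\ln\pi$ is twice continuously differentiable, that $\|\nabla b\|_{\rm op}\le M$, and that $\operatorname{Var}_\pi(\varphi)\le M\pi(|\nabla\varphi|^2)$ for all continuously differentiable $\varphi$. Let $\mathcal I=\pi(|b|^2)/T$ and $X[0]\sim\pi$. Then Theorems 1 and 2 apply with $V$ bounded. In particular,*

$$\mathcal W_\infty(W,\bar W)\asymp\sqrt{\ln T},\qquad \mathcal W_{\rm Sk}(W,\bar W)\asymp1 .$$

**Proof.** Integration by parts gives $\pi(b_t\,(x_t-\pi(x_t)))=-1$, so $\pi(b_t^2)\ge1/\operatorname{Var}_\pi(x_t)\ge1/M$. Lemma 5(i) gives $\pi(|b|^2)\le3Md$. Hence $\mathcal I\in[1/M,6M]$ and $\operatorname{Var}_\pi(|b|^2)\le4M^3\pi(|b|^2)\le12M^4d$. The hypotheses of both theorems thus hold with $25M^4$ in place of $M$. The last assertion is the case $q=T+1$. □

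This covers all strongly log-concave targets with $M^{-1}\mathrm I_d\preceq-\nabla b\preceq M\mathrm I_d$, whatever the dependence among their coordinates.

*The hit-and-run algorithm.* Take $\omega=\exp$ and $\Sigma^{i,j}=\gamma^i\gamma^j$, with nonzero step sizes $\gamma^i$. Then $\Delta^j=0$, $U^i=\gamma^iZ$ and $U^{j,i}=(\gamma^j-\gamma^i)Z$ for a single standard Gaussian vector $Z$. Algorithm 1 is then the multiple-try hit-and-run algorithm of [3, Section 3], and all the results above apply to it. They also apply to the extreme antithetic proposals of [6], whose covariance matrix is singular as well.

## 4. Discussion

### 4.1. The four basic rates

Table 1 gives the two extreme cases of Corollary 3. The last row is divided by $\sqrt T$, so that all entries are errors per coordinate.

**Table 1.** Exact order of the error of the diffusion approximation.

| | Skorokhod metric | Uniform metric |
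|---|---|---|
| One coordinate | $\sqrt{\ln T/T}$ | $\ln T/\sqrt T$ |
| Whole chain | $1/\sqrt T$ | $\sqrt{\ln T/T}$ |

In the Skorokhod metric, the error has the order of the largest jump of the chain. No continuous process can therefore approximate the chain at a better order than (4). The extra factor $\sqrt{\ln T}$ in the uniform metric comes from runs of about $\ln T$ identical decisions, which a change of time can absorb. The number of candidates, their correlation and the weights affect the speed $\lambda$ and the constants, but not these orders.

### 4.2. Scope of the results

In both couplings of Theorem 1, $W[0]=\bar W[0]$ and the Brownian motion is independent of this common value. Hence (i) and (ii) remain true, with $C$ multiplied by $\|\mathrm d\nu/\mathrm d\pi\|_\infty$, when both processes start from another law $\nu$.

The constants are not uniform in $K$ or $S$. For targets without symmetry and $q\le T$, the statements concern an average over blocks rather than a prescribed block. The lower bounds concern paths and do not exclude a faster convergence of finite-dimensional distributions. Finally, the proof uses Gaussian increments, so it does not cover the non-Gaussian proposals allowed in [3, Theorem 3].

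## Appendix. On strong scaling approximations

Assumptions (A1) and (A2) are in force, and $X[0]\sim\pi$. Let $\sigma_*=\max_j\sigma_j$, and let $N$ be the power of two with $TS\le N<2TS$. For a path in $\mathbb R^d$, put

$$\|x\|_*^2=\sum_{t=0}^T\sup_s x_t[s]^2 .$$

Let $Y[n]=\sum_{k\le n}y[k]$, $n\le N$. The Cauchy–Schwarz and Doob inequalities, applied to each coordinate, give

$$\|Y\|_*^2\le N\sum_k|y[k]|^2,\qquad\text{and}\qquad\mathbb E\|Y\|_*^2\le4\sum_k\mathbb E|y[k]|^2\ \text{ if $Y$ is a martingale.} \tag{A.1}$$

Relative entropy is denoted by $\operatorname{Ent}$, and $\gamma_n$ is the standard Gaussian law on $\mathbb R^n$. We use the chain rule, convexity, the fact that entropy decreases under measurable maps, and the standard inequalities

$$\mathbb E_P[F]\le\operatorname{Ent}(P|Q)+\ln\mathbb E_Q[e^F],\qquad P(E)\le\frac{\operatorname{Ent}(P|Q)+\ln2}{\ln(1/Q(E))}. \tag{A.2}$$

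Talagrand's inequality [19] states that any law $P$ on $\mathbb R^n$ can be coupled with $\gamma_n$ so that the mean squared distance is at most $2\operatorname{Ent}(P|\gamma_n)$. Optimal couplings can be chosen measurably with respect to a parameter [20, Corollary 5.22].

### A.1. The log-likelihood ratios and their limit

**Lemma 5.**

*(i) For every $t$, $\pi(b_t^4)\le9M^2$. In particular, $\pi(|b|^2)\le3Md$.*

*(ii) $\pi\big((\operatorname{div}b+|b|^2)^2\big)\le4M^2d$.*

*(iii) Let $X\sim\pi$, and let $Y$ be any random variable with $0\le Y\le C$ and $\mathbb EY\le CV/T$. Then $\mathbb E[Y|b(X)|^2]\le CV$.*

**Proof.** Let $\chi_k(x)=\chi(x/k)$, where $\chi:\mathbb R^d\to[0,1]$ is smooth, compactly supported and equal to one near the origin.

(i) Apply the identity $\pi(b_t\varphi)=-\pi(\partial_t\varphi)$ to $\varphi=\chi_k^4b_t^3$. With $y=\pi(\chi_k^4b_t^4)^{1/4}$, Hölder's inequality gives $y^4\le3My^2+4\|\nabla\chi_k\|_\infty y^3$. Let $k\to\infty$ and use Fatou's lemma.

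(ii) For a smooth compactly supported vector field $u$, two integrations by parts give the classical identity

$$\pi\big((\operatorname{div}u+\langle b,u\rangle)^2\big)=\pi\big(\operatorname{tr}[(\nabla u)^2]\big)-\pi\big(\langle u,(\nabla b)u\rangle\big).$$

Take for $u$ the product of $\chi_k$ with a mollification of $b$ at scale $1/k$. Then $u\to b$ and $\nabla u\to\nabla b$ pointwise, and both are dominated by a multiple of $1+|b|$. Fatou's lemma on the left and dominated convergence on the right give the bound $M^2d+M\pi(|b|^2)$.

(iii) By (3), $T^{-1}\mathbb E[Y|b(X)|^2]\le\mathcal I\,\mathbb EY+(\mathbb EY^2)^{1/2}(V/T)^{1/2}\le CV/T$. □

Let $e(x)=b(x)/|b(x)|$, or a fixed unit vector if $b(x)=0$. Denote by $L(x,G)$ the vector $L$ of Algorithm 1, and set

$$\delta(x)=\mathbb E\Big[1\wedge\big|L(x,G)-\bar L(G^\top e(x))\big|^2\Big].$$

Since $|\sqrt u-\sqrt{\mathcal I}|\le|u-\mathcal I|/\sqrt{\mathcal I}$, we have

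$$\pi\big((T^{-1/2}|b|-\mathcal I^{1/2})^2\big)\le MV/T. \tag{A.3}$$

**Lemma 6.** $\pi(\delta)\le CV/T$.

**Proof.** It suffices to treat one index $a$ with $\sigma=|c^a|>0$. Write $Gc^a=\sigma Z$, and let $X\sim\pi$ be independent of $G$. With $F(y,z)=T^{-1}\langle z,\nabla b(y)z\rangle+\mathcal I$, Taylor's formula reads

$$L^a-\bar L^a=\sigma\big(T^{-1/2}|b(X)|-\mathcal I^{1/2}\big)\langle e(X),Z\rangle+\sigma^2\int_0^1(1-\theta)F(X+\theta\sigma T^{-1/2}Z,Z)\,\mathrm d\theta .$$

The first term has second moment at most $CV/T$ by (A.3).

For the second term, let

$$\varphi(y)=\mathbb E[F(y,Z)^2]=2T^{-2}\operatorname{tr}[(\nabla b(y))^2]+\big(T^{-1}\operatorname{div}b(y)+\mathcal I\big)^2 .$$

Lemma 5(ii) and (3) give $\pi(\varphi)\le CV/T$. Since $F(y,\cdot)$ is a polynomial of degree at most two, Gaussian hypercontractivity [11, Chapter 5] gives $\mathbb E[F(y,Z)^4]\le81\varphi(y)^2$.

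By Chebyshev's inequality, the event $\Omega_0=\{|b(X)|^2\le(\mathcal I+1)T,\ |Z|^2\le2d\}$ satisfies $\mathbb P(\Omega_0^c)\le CV/T$. Fix $0\le h\le\sigma T^{-1/2}$ and put $y=X+hZ$. On $\Omega_0$, (A1) implies

$$|b(y)|^2\le CT,\qquad \pi(y-hZ)\le C\pi(y)e^{-h\langle b(y),Z\rangle}.$$

Changing variables from $X$ to $y$ and applying the Cauchy–Schwarz inequality in $Z$, we obtain

$$\begin{aligned}\mathbb E\big[1_{\Omega_0}F(X+hZ,Z)^2\big]&\le C\int_{|b|^2\le CT}\mathbb E\big[F(y,Z)^2e^{-h\langle b(y),Z\rangle}\big]\pi(\mathrm dy)\\&\le C\int_{|b|^2\le CT}\varphi(y)\,e^{h^2|b(y)|^2}\pi(\mathrm dy)\le CV/T .\end{aligned}$$

Integrate over $\theta$, and bound $1\wedge|L^a-\bar L^a|^2$ by one on $\Omega_0^c$. □

**Lemma 7.** *The functions $A_0,\dots,A_K$ are Lipschitz. There is $p_*>0$, depending only on $(K,\Sigma,\omega,M)$, such that $p_j\ge p_*$ for $0\le j\le K$. Moreover,*

$$\sum_{j=1}^K\mathbb E\big[\langle\xi,c^j\rangle A_j(\bar L(\xi))\big]=\tfrac12\lambda\,\mathcal I^{1/2}. \tag{A.4}$$

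**Proof.** For $j\ge1$, the function $\ln A_j$ is Lipschitz and nonpositive. Hence $A_j$ is Lipschitz and $p_j>0$. It follows that $A_0$ is Lipschitz too.

Each $p_j$ is continuous in $\mathcal I\in[1/M,M]$, so the existence of $p_*$ follows once we show that $p_0>0$. If $p_0=0$, the nonnegative continuous function $A_0\circ\bar L$ vanishes identically. We rule this out in each case of (A2).

- If $\Sigma$ is nonsingular, then $c^1,\dots,c^K$ are linearly independent. We may choose $\xi$ with $\bar L^j<-\ln K$ for all $j$. Since $A_j\le e^{\bar L^j}$, this gives $A_0>0$.
- If $\omega=\exp$, the vanishing of $A_0\circ\bar L$ forces $\sum_ie^{\bar L^{1,i}}\le\sum_ie^{\bar L^i}$ for all $\xi$. Both sides have mean $K$, so they are equal. The left side contains a constant term, and the right side does not. This contradicts the linear independence of the functions $\xi\mapsto e^{\langle\xi,u\rangle}$, $u\in\mathbb R^m$.

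To prove (A.4), fix $j$ and put $v=\mathcal I\sigma_j^2$ and $l=\bar L^j\sim\mathcal N(-v/2,v)$. Gaussian regression on $l$ gives

$$\bar L^i=\mu^{j,i}l+\eta^i,\qquad \bar L^{j,i}-l=-\mu^{j,i}l+\tilde\eta^i .$$

Here $l,\eta,\tilde\eta$ are independent. Both $\eta$ and $\tilde\eta$ are Gaussian, with covariance $\mathcal I\Delta^j$ and means $\frac12\mu^{j,i}(1-\mu^{j,i})v-\frac12\mathcal I(\Delta^j)^{i,i}$. Writing $s(l,\eta)=\omega(l)/\sum_i\omega(\mu^{j,i}l+\eta^i)$, we get

$$A_j(\bar L)=s(l,\eta)\wedge e^ls(-l,\tilde\eta).$$

Thus $\alpha(l)=\mathbb E[A_j(\bar L)\mid l]$ satisfies $\alpha(l)=e^l\alpha(-l)$. The density $g$ of $l$ satisfies $g(l)=e^{-l}g(-l)$, so $\alpha g$ is even and $\mathbb E[lA_j(\bar L)]=0$. This means that $\mathbb E[\langle\xi,c^j\rangle A_j(\bar L)]=\mathcal I^{1/2}\sigma_j^2p_j/2$. Sum over $j$. □

### A.2. Separating the increments from the decisions

Let $\mathcal G=\sigma(X[0],J[1],\dots,J[N])$, $p=(p_0,\dots,p_K)$ and $Q=p^{\otimes N}$.

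**Proposition 8.** *The law of $(J[1],\dots,J[N])$ has relative entropy at most $CV$ with respect to $Q$. Moreover, on an extension of the probability space, there are i.i.d. vectors $Z[1],\dots,Z[N]$ with law $\gamma_d$, independent of $\mathcal G$, such that for $s\le S$,*

$$W[s]=X[0]+\frac\lambda2\int_0^sb(W[u])\,\mathrm du+\Gamma[\lfloor Ts\rfloor]+\rho[s],\qquad\Gamma[n]=T^{-1/2}\sum_{k\le n}\sigma_{J[k]}Z[k], \tag{A.5}$$

*where $\mathbb E\|\rho\|_*^2\le CV$.*

**Proof.** Let $G[n]$ be the Gaussian matrix used at step $n$. Let $\xi'[n]$ be i.i.d. with law $\gamma_m$, independent of the algorithm. Denote by $\mathcal F_n$ the $\sigma$-field generated by $X[0]$ and $(G[k],\xi'[k],J[k])_{k\le n}$.

*Step 1: one iteration.* We work conditionally on $\mathcal F_n$, write $x=X[n]$ and $e=e(x)$, and omit the time index $n+1$. Put

$$\xi=G^\top e,\qquad G'=G+e(\xi'-\xi)^\top=(\mathrm I_d-ee^\top)G+e\xi'^\top .$$

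Then $G'$ is a standard Gaussian matrix independent of $\xi\sim\gamma_m$. Consequently,

$$p_j=\mathbb E[A_j(\bar L(\xi))\mid\mathcal F_n,G'],\qquad \hat p_j\triangleq\mathbb P(J=j\mid\mathcal F_n,G')=\mathbb E[A_j(L)\mid\mathcal F_n,G'].$$

Since $A_j$ is bounded and Lipschitz,

$$\mathbb E[(\hat p_j-p_j)^2\mid\mathcal F_n]\le C\delta(x). \tag{A.6}$$

We have $\sum_j\hat p_j\ln(\hat p_j/p_j)\le\sum_j(\hat p_j-p_j)^2/p_j$. The conditional law of $(J,G')$ therefore has entropy at most $C\delta(x)$ with respect to $p\otimes\gamma_{dm}$.

Let $u^j=c^j/\sigma_j$ for $j\ge1$, let $u^0=u^1$, and put $Z'=G'u^J$. The map $(J,G')\mapsto(J,Z')$ sends $p\otimes\gamma_{dm}$ to $p\otimes\gamma_d$. Hence

$$\operatorname{Ent}\big(\operatorname{Law}(J,Z'\mid\mathcal F_n)\,\big|\,p\otimes\gamma_d\big)\le C\delta(x). \tag{A.7}$$

By construction,

$$X[n+1]-X[n]=T^{-1/2}\sigma_JZ'+R,\qquad R=T^{-1/2}\langle\xi-\xi',c^J\rangle\,e. \tag{A.8}$$

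*Step 2: the drift.* Clearly $\mathbb E|R|^2\le C/T$. The vector $\xi'$ is centered and independent of $J$ given $\mathcal F_n$, so

$$\mathbb E[R\mid\mathcal F_n]=T^{-1/2}e\sum_j\mathbb E[\langle\xi,c^j\rangle A_j(L)\mid\mathcal F_n].$$

By (A.4) and the Cauchy–Schwarz inequality,

$$\Big|\mathbb E[R\mid\mathcal F_n]-\frac{\lambda}{2T}b(x)\Big|\le CT^{-1/2}\Big(\delta(x)^{1/2}+\big|T^{-1/2}|b(x)|-\mathcal I^{1/2}\big|\Big).$$

By stationarity, Lemma 6 and (A.3), the right side has second moment at most $CV/T^2$. Applying (A.1) to the martingale part and to the predictable part, we find

$$\mathbb E\Big\|\sum_{k\le\cdot}\Big(R[k]-\frac\lambda{2T}b(X[k-1])\Big)\Big\|_*^2\le CV. \tag{A.9}$$

*Step 3: the whole run.* By convexity, (A.7) still holds in expectation when $\mathcal F_n$ is replaced by the smaller $\sigma$-field generated by $X[0]$ and $(J[k],Z'[k])_{k\le n}$. The chain rule, taken in the order of time, gives

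$$\operatorname{Ent}\Big(\operatorname{Law}\big(X[0],(J[k],Z'[k])_{k\le N}\big)\,\Big|\,\pi\otimes(p\otimes\gamma_d)^{\otimes N}\Big)\le CN\pi(\delta)\le CV .$$

Now use the chain rule in a different order, revealing $X[0]$ and all the decisions first. The same entropy equals

$$\operatorname{Ent}\big(\operatorname{Law}(X[0],(J[k])_{k\le N})\,\big|\,\pi\otimes Q\big)+\mathbb E\operatorname{Ent}\big(\operatorname{Law}((Z'[k])_{k\le N}\mid\mathcal G)\,\big|\,\gamma_{dN}\big).$$

Both terms are thus at most $CV$. The bound on the first term proves the first assertion. By the bound on the second, Talagrand's inequality applied conditionally on $\mathcal G$ provides $(Z[k])_{k\le N}$ with conditional law $\gamma_{dN}$ and $\sum_k\mathbb E|Z'[k]-Z[k]|^2\le CV$. By (A.1),

$$\mathbb E\Big\|T^{-1/2}\sum_{k\le\cdot}\sigma_{J[k]}(Z'[k]-Z[k])\Big\|_*^2\le CV. \tag{A.10}$$

Finally, the difference between $\int_0^sb(W[u])\,\mathrm du$ and $T^{-1}\sum_{k\le\lfloor Ts\rfloor}b(X[k-1])$ has squared $\|\cdot\|_*$-norm at most $T^{-2}\sum_{n=0}^N|b(X[n])|^2$. This has bounded mean by Lemma 5(i). Summing (A.8) and using (A.9) and (A.10) proves (A.5). □

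### A.3. Upper bounds

Two further lemmas are needed for Theorem 1. The first is a standard maximal inequality. The second replaces $\Gamma$ by a Brownian motion.

**Lemma 9.** *Let $Y_1,\dots,Y_n$ be centered Gaussian vectors in $\mathbb R^q$ with covariances at most $h\mathrm I_q$. Then $\mathbb E\max_i|Y_i|^2\le Ch(q+\ln n)$. The same bound holds for the largest squared oscillation of a $q$-dimensional Brownian motion over $n$ given intervals of length at most $h$.*

**Proof.** We have $\mathbb E\exp(|Y_i|^2/4h)\le2^{q/2}$. Doob's $L^2$ inequality gives $\mathbb E\sup_{u\le h}\exp(|B[u]|^2/4h)\le4\cdot2^{q/2}$. In both cases, bound the maximum of the exponentials by their sum and apply Jensen's inequality. □

From now on, $v_k=\sigma_{J[k]}^2$.

**Lemma 10.** *On an extension of the probability space, there is a $d$-dimensional Brownian motion $B$, independent of $\mathcal G$, such that for every $\Lambda$ of cardinality $q\ge1$,*

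$$\mathbb E\sup_{s\le S}\big|\Gamma_\Lambda[\lfloor Ts\rfloor]-\lambda^{1/2}B_\Lambda[s]\big|^2\le C(q+\ln T)(V+\ln T)/T .$$

**Proof.** *Construction.* Write $N=2^\nu$, $D_0=\{1,\dots,N\}$ and $v(E)=\sum_{k\in E}v_k$. For each dyadic interval $D\subset D_0$ with $|D|\ge2$, with left and right halves $D_-$ and $D_+$, define

$$\psi_D(k)=\sqrt{\frac{v_k}{v(D)}}\left(\sqrt{\frac{v(D_+)}{v(D_-)}}\,1_{D_-}(k)-\sqrt{\frac{v(D_-)}{v(D_+)}}\,1_{D_+}(k)\right).$$

Add one more index $\circ$, with $\psi_\circ(k)=\sqrt{v_k/v(D_0)}$. A vector is set to zero if one of its denominators vanishes. The nonzero vectors are orthonormal, and there are $\#\{k:v_k>0\}$ of them. They therefore form a basis of the vectors supported on $\{k:v_k>0\}$.

Put $\zeta_D=\sum_k\psi_D(k)Z[k]$ if $\psi_D\ne0$. Otherwise let $\zeta_D$ be a new independent vector with law $\gamma_d$. Given $\mathcal G$, these $N$ vectors, $\zeta_\circ$ included, are i.i.d. with law $\gamma_d$. Moreover,

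$$\Gamma[n]=T^{-1/2}\sum_Da_D(n)\zeta_D,\qquad a_D(n)=\sum_{k\le n}\sqrt{v_k}\,\psi_D(k).$$

Let $\bar a_D(n)$ be the coefficients obtained when every $v_k$ is replaced by $\lambda$. They correspond to the ordinary Haar basis. Hence

$$B[n/T]=(\lambda T)^{-1/2}\sum_D\bar a_D(n)\zeta_D$$

is a Brownian motion sampled on the grid, independent of $\mathcal G$. Complete it with independent Brownian bridges.

Given $\mathcal G$, the vector $\Gamma[n]-\lambda^{1/2}B[n/T]$ is centered Gaussian with covariance $T^{-1}F(n)\mathrm I_d$, where

$$F(n)=\sum_D\big(a_D(n)-\bar a_D(n)\big)^2 .$$

By the two parts of Lemma 9, it remains to prove that

$$\mathbb E\max_{n\le N}F(n)\le C(V+\ln T). \tag{A.11}$$

*The coefficients.* For a dyadic interval $D$, we have $a_D(n)=\bar a_D(n)=0$ unless $n\in D$. When the denominators are positive,

$$a_D(n)=\begin{cases}v(D\cap[1,n])\sqrt{\dfrac{v(D_+)}{v(D_-)v(D)}},&n\in D_-,\\[3mm] v(D\cap(n,N])\sqrt{\dfrac{v(D_-)}{v(D_+)v(D)}},&n\in D_+,\end{cases}\qquad a_\circ(n)=\frac{v([1,n])}{\sqrt{v(D_0)}} .$$

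Attach the interval $D_0$ to the index $\circ$. In each case, the coefficient is a function of $(v(E_1),v(E_2),v(E_3))$, where $E_1=D_-$, $E_2=D_+$ and $E_3\subset D$. This function is homogeneous of degree $1/2$, and it is smooth where its first two arguments are positive.

Let $y_k=v_k-\lambda$ and $y(E)=\sum_{k\in E}y_k$. We claim that

$$|a_D(n)-\bar a_D(n)|\le C|D|^{-1/2}\max_{i\le3}|y(E_i)|. \tag{A.12}$$

If the maximum is at most $\lambda|D|/4$, both triples of arguments, divided by $|D|$, lie in $[\lambda/4,\lambda]^2\times[0,2\lambda]$. Then (A.12) follows from the mean value theorem, since $p_*\sigma_*^2\le\lambda\le\sigma_*^2$. Otherwise it follows from the Cauchy–Schwarz bound $|a_D(n)|\vee|\bar a_D(n)|\le\sigma_*|D|^{1/2}$.

*An exponential moment.* Fix $n$. By (A.12), $F(n)\le C\sum_\alpha\langle y,f_\alpha\rangle^2$, where the $f_\alpha$ are $3(\nu+1)$ deterministic vectors of the form $|D|^{-1/2}1_E$ with $E\subset D$ and $n\in D$. At most six of them correspond to each length $|D|$. Two vectors attached to $D\subset D'$ have inner product between $0$ and $\sqrt{|D|/|D'|}$. Their Gram matrix $\mathsf G$ thus has trace at most $3(\nu+1)$ and norm at most $6\sum_{k\in\mathbb Z}2^{-|k|/2}\le36$.

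Under $Q$, the $y_k$ are independent and centered, and they lie in an interval of length $\sigma_*^2$. Hoeffding's lemma gives $\mathbb E_Qe^{\langle y,u\rangle}\le e^{\sigma_*^4|u|^2/8}$. Let $g$ be an independent standard Gaussian vector and $\theta=1/(36\sigma_*^4)$. Then

$$\mathbb E_Q\,e^{\theta\sum_\alpha\langle y,f_\alpha\rangle^2}=\mathbb E_g\mathbb E_Q\,e^{\sqrt{2\theta}\langle y,\sum_\alpha g_\alpha f_\alpha\rangle}\le\mathbb E_g\,e^{\langle g,\mathsf Gg\rangle/144}=\det(\mathrm I-\mathsf G/72)^{-1/2}\le e^{\nu+1}.$$

Summing over $n$ gives $\mathbb E_Q\exp(c\max_nF(n))\le Ne^{\nu+1}$. Now (A.11) follows from (A.2) and the entropy bound of Proposition 8. □

**Proof of Theorem 1.** Statement (iii) follows from (A.6) and Lemma 6.

For (i) and (ii) we use a deterministic estimate. Suppose that cadlag paths satisfy

$$x[s]-y[s]=\frac\lambda2\int_0^s\big(b(x[u])-b(y[u])\big)g(u)\,\mathrm du+z[s]+z'[s],\qquad0\le g\le C. \tag{A.13}$$

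Gronwall's lemma gives $\sup|x-y|^2\le C(\sup|z|^2+\|z'\|_*^2)$. By the Cauchy–Schwarz inequality, the integral term has squared $\|\cdot\|_*$-norm at most $C\sup|x-y|^2$. Furthermore, any path $w$ satisfies

$$\frac qd\sup|w|^2\le\operatorname{Av}_q\sup|w_\Lambda|^2\le\frac qd\|w\|_*^2 .$$

Combining these facts,

$$\operatorname{Av}_q\sup|x_\Lambda-y_\Lambda|^2\le C\operatorname{Av}_q\sup|z_\Lambda|^2+C\frac qd\|z'\|_*^2. \tag{A.14}$$

*Proof of (i).* Let $\bar W$ be the solution of (4) started at $X[0]$ and driven by the Brownian motion of Lemma 10. It has the required law because $B$ is independent of $X[0]$. By (A.5), equation (A.13) holds with $x=W$, $y=\bar W$, $g=1$, $z=\Gamma[\lfloor T\cdot\rfloor]-\lambda^{1/2}B$ and $z'=\rho$. The result follows from (A.14), Lemma 10 and Proposition 8.

*Proof of (ii).* For $s\le N/T$, define

$$\tau_0(s)=\frac1\lambda\int_0^sv_{\lceil Tu\rceil}\,\mathrm du,\qquad\tau(s)=\tau_0(s)+\frac sT,\qquad r=\frac{\tau(S)}S,\qquad\kappa=\frac\tau r .$$

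Let $g$ be the derivative of $\tau$. Then $1/T\le g\le C$ and $0<r\le C$, and $\kappa$ is an increasing homeomorphism of $[0,S]$.

Given $\mathcal G$, the increments of $\Gamma$ are independent centered Gaussian vectors with covariances $T^{-1}v_k\mathrm I_d$. By adding Brownian bridges and an independent continuation, we obtain a Brownian motion $\beta$, independent of $\mathcal G$, with $\Gamma[n]=\lambda^{1/2}\beta[\tau_0(n/T)]$. Since $r$ is $\mathcal G$-measurable, $B[u]=r^{-1/2}\beta[ru]$ is also a Brownian motion independent of $\mathcal G$.

Let $\bar W$ solve (4) from $X[0]$ with this $B$. A change of variables shows that (A.13) holds with $x=W$, $y=\bar W\circ\kappa$ and

$$\begin{aligned}z[s]&=\lambda^{1/2}\big(\beta[\tau_0(\lfloor Ts\rfloor/T)]-\beta[\tau(s)]\big)+\lambda^{1/2}(\sqrt r-1)B[\kappa(s)],\\ z'[s]&=\rho[s]+\frac\lambda2\int_0^sb(W[u])(1-g(u))\,\mathrm du+\frac\lambda2(r-1)\int_0^{\kappa(s)}b(\bar W[u])\,\mathrm du .\end{aligned}$$

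On the interval $(n/T,(n+1)/T)$, we have $W=X[n]$ and $g-1=m_{n+1}+w_n$, where

$$w_n=\lambda^{-1}\mathbb E[v_{n+1}\mid\mathcal F_n]-1+T^{-1}$$

and $(m_n)$ is a bounded martingale difference sequence. By (A.6) and Lemma 6, $w_n^2\le C$ and $\mathbb Ew_n^2\le CV/T$. Lemma 5(iii) then gives $\mathbb E[w_n^2|b(X[n])|^2]\le CV$.

The integrals of $g-1$ and of $b(W)(g-1)$ are linear between grid points. Applying (A.1) to their martingale and predictable parts, we get

$$\mathbb E\sup_{s\le S}|\tau(s)-s|^2\le\frac{CV}T,\qquad\mathbb E\Big\|\int_0^\cdot b(W[u])(1-g(u))\,\mathrm du\Big\|_*^2\le CV .$$

In particular, $\mathbb E(r-1)^2\le CV/T$. Since $|\kappa-\tau|\le S|r-1|$ on $[0,S]$, we also have $\mathbb E\,d_\infty(\kappa,\mathrm{id})^2\le CV/T$.

The last term of $z'$ has mean squared $\|\cdot\|_*$-norm at most $C\int_0^S\mathbb E[(r-1)^2|b(\bar W[u])|^2]\,\mathrm du$. This is at most $CV$ by Lemma 5(iii). Hence $\mathbb E\|z'\|_*^2\le CV$.

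Finally, $0\le\tau(s)-\tau_0(\lfloor Ts\rfloor/T)\le C/T$. Lemma 9, applied conditionally on $\mathcal G$, and the independence of $r$ and $B$ give

$$\mathbb E\sup|z_\Lambda|^2\le C\,\frac{q+\ln T}T+Cq\,\mathbb E(r-1)^2\le C\,\frac{qV+\ln T}T .$$

Together with (A.14) and the bound on $d_\infty(\kappa,\mathrm{id})$, this proves (ii). □

### A.4. Lower bounds

**Proof of Theorem 2.** We establish properties that hold with probability $1-o(1)$ for the chain and for the diffusion separately. They then hold simultaneously under any coupling. All the $o(1)$ terms depend only on $T$ and $(K,\Sigma,\omega,M,S)$.

*Runs of identical decisions.* For $T$ large, set

$$\varepsilon=\frac{p_*}6,\qquad k=\Big\lfloor\frac{\varepsilon\ln T}{\ln(1/p_*)}\Big\rfloor,\qquad h=\frac kT,\qquad n_0=\Big\lfloor\frac{TS}k\Big\rfloor .$$

For a path $x$ and $1\le i\le n_0$, write $\nabla_ix=x[ih]-x[(i-1)h]$. Call $i$ a *$j$-run* if $J[n]=j$ for all $(i-1)k<n\le ik$. Let $\Omega_1\in\mathcal G$ be the event that there are at least $T^{1-2\varepsilon}$ $j$-runs for each $0\le j\le K$.

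Under $Q$, the number of $j$-runs is binomial with parameters $n_0$ and $p_j^k\ge T^{-\varepsilon}$. Chebyshev's inequality gives $Q(\Omega_1^c)=o(1)$. Since $V\le M$, Proposition 8 and (A.2) give $\mathbb P(\Omega_1)=1-o(1)$.

*The drift is negligible.* Let $x$ be $W$ or $\bar W$. By stationarity and Lemma 5(i), $\mathbb E\int_0^S|b_\Lambda(x[u])|^4\mathrm du\le Cq^2$. The inequalities of Hölder and Markov show that, with probability at least $1-Ch^{1/3}$,

$$\max_{i\le n_0}\Big|\int_{(i-1)h}^{ih}b_\Lambda(x[u])\,\mathrm du\Big|\le h^{2/3}\sqrt q=o\big(\sqrt{qh}\big). \tag{A.15}$$

We also use two elementary facts. For any paths, $|\nabla_ix-\nabla_iy|\le2d_\infty(x,y)$. If $y$ is continuous, then $d_{\rm Sk}(x,y)$ is at least half of the largest jump of $x$.

*The case $q\ge32\ln T$.* The Chernoff bound gives $\mathbb P(\chi_q^2\le q/2)\le e^{-q/16}\le T^{-2}$. With probability $1-o(1)$, we therefore have $|\nabla_iB_\Lambda|^2\ge qh/2$ for every $i\le n_0$. By (A.15), $|\nabla_i\bar W_\Lambda|\ge\frac12\sqrt{\lambda qh}$ for every $i$. On $\Omega_1$ there is a $0$-run, for which $\nabla_iW_\Lambda=0$. Hence

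$$d_\infty(W_\Lambda,\bar W_\Lambda)^2\ge\lambda qh/16\ge cq\ln T/T .$$

By the same Chernoff bound, with probability $1-o(1)$ all the proposals of the first $N$ iterations satisfy $|U_\Lambda^j|^2\ge\sigma_j^2q/2$. On $\Omega_1$, one of them is accepted by time $S$. Hence $d_{\rm Sk}(W_\Lambda,\bar W_\Lambda)^2\ge cq/T$. Since $q\ge(q+\ln T)/2$, this case is complete.

*The case $q<32\ln T$.* Neither distance increases when we keep a single coordinate $t\in\Lambda$. A uniformly chosen element of a uniformly chosen $\Lambda$ is uniform on $\{0,\dots,T\}$. It therefore suffices to treat a uniformly chosen coordinate $t$, and the probabilities below include this choice.

By Proposition 8 and Markov's inequality, with probability $1-o(1)$,

$$\sup_{s\le S}|\rho_t[s]|\le(\ln T)^{1/4}T^{-1/2}. \tag{A.16}$$

Choose $j$ with $\sigma_j=\sigma_*$. Given $\mathcal G$, the increments of $\Gamma_t$ over the $j$-runs are independent with law $\mathcal N(0,\sigma_*^2h)$. The maximum of at least $T^{1-2\varepsilon}$ independent standard normal variables exceeds $\sqrt{2(1-3\varepsilon)\ln T}$ with probability $1-o(1)$. Thus (A.5), (A.15) and (A.16) give, with probability $1-o(1)$,

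$$\max_{i\le n_0}|\nabla_iW_t|\ge\big(\sigma_*\sqrt{1-3\varepsilon}-o(1)\big)\sqrt{2h\ln T}.$$

For the diffusion, $\max_i|\nabla_iB_t|\le\sqrt{2h\ln T}$ except on an event of probability at most $n_0/T=o(1)$. Moreover $\lambda\le(1-p_0)\sigma_*^2\le(1-6\varepsilon)\sigma_*^2$. By (A.15), with probability $1-o(1)$,

$$\max_{i\le n_0}|\nabla_i\bar W_t|\le\big(\sigma_*\sqrt{1-6\varepsilon}+o(1)\big)\sqrt{2h\ln T}.$$

Comparing the two maxima gives $d_\infty(W_t,\bar W_t)^2\ge ch\ln T\ge c(\ln T)^2/T$.

Finally, apply the same bound on Gaussian maxima to the individual iterations in the $j$-runs. With probability $1-o(1)$, the process $\Gamma_t$ has a jump of size at least $\sigma_*\sqrt{2(1-3\varepsilon)\ln T/T}$ by time $S$. By (A.5) and (A.16), $W_t$ then has a jump of size at least $c\sqrt{\ln T/T}$. Hence $d_{\rm Sk}(W_t,\bar W_t)^2\ge c\ln T/T$. Since $q+\ln T\le33\ln T$, the proof is complete. □
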